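# Error Bounds for Random Repeat-Accumulate Codes under Linear Programming Decoding with Decision Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-programming (LP) decoder for repeat-accumulate codes gives up when its optimum is fractional. We ask how much work is needed to finish decoding from that point. Our codes have length $n$ and bounded repetition degrees, all at least $q\ge3$. The channel is Gaussian, or memoryless and symmetric with bounded log-likelihood ratios, and has Bhattacharyya parameter below $1/9$. For almost all interleavers and any $\beta<(q-2)/(q+1)$, feeding the rounded optimum back into the objective a constant number of times gives word error probability at most $\exp(-n^\beta)$. Earlier bounds for LP decoding of these codes are inverse polynomial, and for regular codes no interleaver and decoder can reach $\beta>(q-2)/q$. An extension of our decoder attains $1+o(1)$ times the maximum-likelihood error probability in expected polynomial time.

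## I. Introduction

Repeat-accumulate (RA) codes [1] are among the simplest turbo-like codes, and were the first for which an error bound under LP decoding was proved [2]. The theory of LP decoding has since developed mainly for LDPC codes [3], where exponential and stretched-exponential bounds are known [4], [5]. One attraction of the method is the *ML certificate*: a codeword returned by the decoder is always a maximum-likelihood (ML) codeword.

The bounds for RA codes are much weaker. Feldman and Karger [2] obtained an inverse-polynomial bound for repetition degree 2, which Halabi and Even [6] improved. Goldenberg and Burshtein [7] treated even degrees, using high-girth interleavers and Euler tours. Their bound is also inverse polynomial, and its noise threshold falls as the largest degree grows. Even and Halabi [8] rederived these bounds by local optimality and posed their improvement as an open question.

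In all of these analyses a fractional optimum is discarded. We ask what it is worth. We consider regular and irregular RA codes with degrees between $q\ge3$ and a constant $Q$. The channel is the additive white Gaussian noise (AWGN) channel, or a memoryless binary-input output-symmetric (MBIOS) channel with bounded log-likelihood ratios. When its Bhattacharyya parameter is below $1/9$, we prove two results for almost all interleavers.

- For every $\beta<(q-2)/(q+1)$, a constant number of linear programs suffices for word error probability at most $\exp(-n^\beta)$.
- A decoder with expected polynomial running time returns an ML codeword except with probability $e^{-\Omega(n)}$. Its word error probability is $1+o(1)$ times that of ML decoding.

For these interleavers both decoders keep the ML certificate. On the binary symmetric channel (BSC) and the AWGN channel, the results also hold at every noise level strictly below one at which the plain LP decoder has vanishing error probability. Unlike the interleaver of [7], ours is not constructed deterministically.

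Two works on LDPC codes are closest to ours. Khajehnejad et al. [9] bound the distance from a fractional optimum to the transmitted word, and solve a second, reweighted program to raise provable thresholds. Xu and Hassibi [10] obtain ML decoding of expander codes in expected polynomial time at low noise, by following a certifying decoder with exhaustive search. Their argument relies on correcting a constant fraction of worst-case errors, which no RA code can do.

Our main new tool is an inequality stating that a light feasible point cannot concentrate its information coordinates on a small set. It holds at every scale, so each round of feedback allows stronger feedback in the next.

Section II sets up the code and the linear program. Section III derives the error bounds. Section IV discusses their tightness and gives numerical values, and Section V is a summary. The main inequality is proved in the Appendix.

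## II. Preliminaries

Fix integers $3\le q\le Q$. Information bit $t\in\{1,\dots,k\}$ has repetition degree $q_t\in[q,Q]$, and $n=\sum_tq_t$. An *interleaver* is a partition of $\{1,\dots,n\}$ into sets $X_t$ with $|X_t|=q_t$. We write $t(i)$ for the bit with $i\in X_{t(i)}$. "Almost all interleavers" means a fraction tending to 1 as $n\to\infty$, uniformly in the degree sequence.

A codeword is a binary pair $(x,w)$ with
$$w_i=w_{i-1}\oplus x_{t(i)}\quad(1\le i\le n),\qquad w_0=w_n=0 .$$
Only $w$ is transmitted. If some degree is odd, the termination $w_n=0$ costs one information bit. We write $\|\cdot\|$ for the $\ell_1$ norm, $x(U)=\sum_{t\in U}x_t$, and $\ln^+=\max(\ln,0)$. Constants never depend on $n$.

Let $\gamma_i=\ln\big(P(\tilde y_i|0)/P(\tilde y_i|1)\big)$ be the log-likelihood ratio (LLR) of the $i$th received symbol. Throughout, the channel is either the AWGN channel or an MBIOS channel of positive capacity with $|\gamma_i|\le M$. Put
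$$B=\mathbb E\big[e^{-\gamma_i/2}\mid w_i=0\big]\in(0,1),\qquad c=2\ln(1/B).$$
Here $B$ is the Bhattacharyya parameter. WEP denotes the word error probability for a uniformly chosen codeword.

*Example 1.* The BSC with crossover probability $p<1/2$ has $\gamma_i=\pm M$, where $M=\ln\frac{1-p}{p}$, and $B=2\sqrt{p(1-p)}$. In particular $c\le M$.

*Example 2.* On the AWGN channel, input 0 gives $\gamma_i=\frac2{\sigma^2}(1+\sigma z_i)$ with $z_i$ standard normal, and $B=e^{-1/(2\sigma^2)}$.

### A. The Linear Program and Its Feedback Version

The program RALP of [2], [7] sends one unit of agreeable flow through the accumulator trellis. Let $w_i$ be the flow through state 1 after segment $i$. The feasible set is then
$$\mathcal P=\Big\{(x,w):\ w_0=w_n=0,\ \ (w_{i-1},x_{t(i)},w_i)\in\operatorname{conv}\{000,011,101,110\}\ \text{ for all } i\Big\}.$$
RALP minimizes the *cost* $\gamma\cdot w$ over $\mathcal P$, and the RALP decoder reports an error unless the optimum is integral. Every point of $\mathcal P$ satisfies
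$$|w_i-w_{i-1}|\le x_{t(i)}\le w_{i-1}+w_i.\tag{1}$$
Conversely, if $w_0=w_n=0$ and (1) holds, then a small positive multiple of $(x,w)$ lies in $\mathcal P$. Summing (1) over $i$ gives
$$\|x\|\le\|w\|,\qquad \sum_i|w_i-w_{i-1}|\le Q\|x\|.\tag{2}$$

The information coordinates carry no cost in RALP. Given an estimate $\hat x\in\{0,1\}^k$ and a weight $\lambda>0$, we define
$$\mathrm{RALP}(\hat x,\lambda):\qquad\text{minimize }\ \gamma\cdot w+\lambda\|x-\hat x\|\ \text{ over }\mathcal P .$$
The objective is linear on $\mathcal P$ because $\hat x$ is binary. In running times, we count arithmetic on LLRs and the solution of a linear program of size $O(n)$ as polynomial-time steps.

For a codeword $(x^\circ,w^\circ)$, the coordinatewise map $(x,w)\mapsto(|x-x^\circ|,|w-w^\circ|)$ is an affine isometry of $\mathcal P$ onto itself. It changes the cost by a constant once $\gamma_i$ is replaced by $(1-2w_i^\circ)\gamma_i$. Our arguments allow ties to be broken arbitrarily. We may therefore assume that the zero word is sent.

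## III. Error Bounds for RA Codes with Decision Feedback

The analysis needs one property of the interleaver and one property of the code together with the channel. We establish both, and then describe the decoder.

**Definition 1.** An interleaver is *$(\alpha,\eta,\delta)$-spreading* if
$$2x(U)\le(1-\eta)\|x\|+(h/n)^{\alpha}\|w\|\tag{3}$$
for every real $0<h\le\delta n$, every set $U$ of at most $h$ information bits, and every $(x,w)\in\mathcal P$.

This is a scale-dependent relative of the null-space and fundamental cone properties used in [9], [11].

**Theorem 1.** *For every $0<\alpha<\frac{q-2}{q+1}$ there are $\eta,\delta\in(0,1)$ such that almost all interleavers are $(\alpha,\eta,\delta)$-spreading.*

The proof is given in the Appendix.

**Definition 2.** A code has *margin* $\rho>0$ on a channel if, with probability at least $1/2$,
$$\gamma\cdot w\ge\rho\|w\|-\ln n\qquad\text{for all }(x,w)\in\mathcal P.\tag{4}$$

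Part (a) of the next theorem adapts the tours of [7]. Part (b) is the LP excess argument of Bazzi, Ghazi and Urbanke [12].

**Theorem 2.** *In each of the following cases the code has a margin $\rho>0$ that depends only on the channel parameters named.*

*(a) The channel has $B<1/9$. Here the conclusion holds for almost all interleavers.*

*(b) The channel is the BSC$(p)$, where $0<p<p'<1/2$, and the RALP decoder has $\mathrm{WEP}\le(p'-p)/4$ on the BSC$(p')$.*

*(c) The channel is AWGN with parameter $\sigma<\sigma'$, and the RALP decoder has $\mathrm{WEP}\le1/2$ at $\sigma'$.*

*Proof.* (a) We use the auxiliary graph of [7]. Its vertices are $1,\dots,n$, its Hamiltonian edge $i$ joins $i$ to $i+1$, and its hyperedges are the sets $X_t$. Let $i^+$ be the cyclic successor of $i$ in $X_{t(i)}$.

A *tour* is a cyclic sequence of distinct directed Hamiltonian edges obeying the following rule. On reaching vertex $i$, the tour continues straight, or jumps to $i^+$ and goes left, or jumps to $i^+$ and goes right. Thus there are three options, whatever the degrees are.

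Given $(x,w)\in\mathcal P$, put flow $w_i$ on each direction of edge $i$. At vertex $i$, pass $(w_{i-1}+w_i-x_{t(i)})/2$ straight through in each direction. By (1), this amount lies between $0$ and $\min(w_{i-1},w_i)$. The remaining inflow and the remaining outflow at $i$ both total $x_{t(i)}$. We can therefore route the remaining inflow at $i$ to the remaining outflow at $i^+$.

Decomposing this circulation into cycles gives
$$2w=\sum_Y\nu_Y\chi_Y,\qquad 0\le\nu_Y\le1,$$
where $Y$ ranges over tours and $\chi_Y\in\{0,1,2\}^n$ counts the uses of each edge. Since $\max(z,0)\le4e^{z/4}$,
$$2(\rho\|w\|-\gamma\cdot w)\le Z:=4\sum_Y e^{(\rho|Y|-\gamma\cdot\chi_Y)/4}.$$
We have $\mathbb Ee^{-\gamma_i/2}=B$ and $\mathbb Ee^{-\gamma_i/4}\le\sqrt B$. Hence the exponential belonging to $Y$ has mean at most $(e^{\rho/4}\sqrt B)^{|Y|}$.

We claim that a random interleaver has, in expectation, $O(L^33^L)$ tours of length $L$. Fix a first edge and a list of $L$ options, which can be done in at most $2n3^L$ ways. Follow the list, revealing a hyperedge whenever a jump uses it. Mark the starting vertex and all revealed vertices. A *collision* occurs if a newly revealed vertex, other than the one jumped from, lies within distance $2L$ of another marked vertex.

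Without a collision, every jump uses a new hyperedge and lands more than $2L$ from the start, so the walk cannot close. Suppose $QL\le n/2$. At most $QL$ vertices are drawn, each uniformly from at least $n/2$ unrevealed ones, and $O(L^2)$ of these choices cause a collision. The walk therefore closes with probability $O(L^3/n)$. This bound is trivial when $QL>n/2$, and the claim follows.

Choose $\rho>0$ with $3e^{\rho/4}\sqrt B<1$. Then $\mathbb EZ=O(1)$, averaged over interleaver and noise. By Markov's inequality, almost all interleavers have $\mathbb E_\gamma Z\le\ln n$. For these, $Z\le2\ln n$ with probability at least $1/2$, which gives (4).

(b) Rescale the LLRs to $\pm1$, and let $\xi=(p'-p)/(1-p)$. Overwrite each $\gamma_i$ by $-1$ independently with probability $\xi$. The result $\gamma'$ is an output of the BSC$(p')$.

Let $S$ be the event that $\gamma'\cdot w\ge0$ throughout $\mathcal P$. Then $\Pr(S^c)\le\xi/4$, so $\Pr(S^c\mid\gamma)\le\xi/2$ with probability at least $1/2$. Given such a $\gamma$ and given $S$, each coordinate was overwritten with probability at least $\xi/2$. Hence
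$$\mathbb E[\gamma_i'\mid\gamma,S]\le(1-\xi/2)\gamma_i-\xi/2 .$$
Averaging the inequality $\gamma'\cdot w\ge0$ yields $\gamma\cdot w\ge\xi\|w\|/2$.

(c) If $(\mathbf 1+\sigma'z)\cdot w\ge0$, then $(\mathbf 1+\sigma z)\cdot w\ge(1-\sigma/\sigma')\|w\|$. ∎

**The location of the fractional optimum.** A margin is an event of probability only $1/2$. We now show that it gives an exponential tail for the distance between the optimum and the transmitted word. Call $\gamma$ *$D$-typical* if every $(x,w)\in\mathcal P$ satisfies
$$\|w\|\ge D\ \Longrightarrow\ \gamma\cdot w>0,\tag{5}$$
$$\gamma\cdot w\ge c\|w\|-2Q\ln(n/D)\,\|x\|-4D.\tag{6}$$

**Theorem 3.** *Suppose the code has margin $\rho$. There is $\kappa>0$, depending only on $\rho$ and the channel, such that for $(2/\rho)\ln n\le D\le n$,*
$$\Pr(\gamma\text{ is not }D\text{-typical})\le3e^{-\kappa D}.$$

*Proof.* Let $A$ be the set of LLR vectors satisfying (4). Suppose that $\gamma$ violates (5) at $w$. Since $\|w\|_2^2\le\|w\|$, every $\gamma'\in A$ satisfies
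$$(\gamma'-\gamma)\cdot w\ge\tfrac12\rho\|w\|\ge\tfrac12\rho\sqrt D\,\|w\|_2.\tag{7}$$

For bounded LLRs we use Talagrand's inequality [13]. It states that, under a product measure, $\Pr(A)\Pr(d_T(\gamma,A)\ge u)\le e^{-u^2/4}$, where
$$d_T(\gamma,A)=\sup_{v\ge0,\ \|v\|_2=1}\ \inf_{\gamma'\in A}\ \sum_{i:\gamma_i\ne\gamma_i'}v_i .$$
By (7), $d_T(\gamma,A)\ge\rho\sqrt D/(4M)$. So (5) fails with probability at most $2e^{-\rho^2D/(64M^2)}$.

On the AWGN channel, (7) places $\gamma$ at Euclidean distance at least $\rho\sigma\sqrt D/4$ standard deviations from $A$. A standard Gaussian vector lies at distance $u$ or more from a set of measure at least $1/2$ with probability at most $e^{-u^2/2}$. So (5) fails with probability at most $e^{-\rho^2\sigma^2D/32}$.

For (6), let $S\subseteq\{1,\dots,n-1\}$, and let $j(S)$ be the number of indices $i\le n$ with $1_S(i)\ne1_S(i-1)$. These indices determine $S$. As $e^{c/2}B=1$,
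$$\sum_S\mathbb E\exp\Big(\tfrac12\big[c|S|-\gamma(S)-2\ln(n/D)\,j(S)\big]\Big)\le(1+D/n)^n\le e^D .$$
Thus, except with probability $e^{-D}$, the bracket is at most $4D$ for every $S$. Take $S=\{i:w_i>\theta\}$, integrate over $\theta\in[0,1]$, and apply (2). This gives (6). ∎

**The decoder.** Fix $0<\beta<\alpha<\frac{q-2}{q+1}$, and take $\eta,\delta$ from Theorem 1. Put $b_j=1+\alpha+\dots+\alpha^j$. Let $J$ be the least index with $b_J>1/(1-\beta)$, which exists because $b_j\to1/(1-\alpha)$. For a parameter $D$, set
$$K=\max\Big\{2,\frac{16}{\eta c}\Big\},\qquad h_j=n\Big(\frac{KD}{n}\Big)^{b_j},\qquad\lambda_j=c\Big(\frac n{h_j}\Big)^{\alpha}.$$
The decoder $\mathcal A_D$ works as follows.

1. Solve RALP, and round the information coordinates to the nearest integers to obtain $\hat x$.
2. For $j=0,\dots,J-1$, solve $\mathrm{RALP}(\hat x,\lambda_j)$ and replace $\hat x$ by the rounded information coordinates.
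3. Among codewords with $\|x-\hat x\|\le h_J$, find one of least cost, $(x',w')$. If there is none, output "error".
4. Check that $\gamma\cdot w>\gamma\cdot w'$ for all points of $\mathcal P$ with $\|w-w'\|\ge2D$. If not, output "error".
5. Output a codeword of least cost among those with $\|x-x'\|\le h_J$.

Step 4 is RALP with one extra linear constraint. So $\mathcal A_D$ solves at most $J+2$ linear programs and searches two Hamming balls of radius $h_J$.

**Theorem 4.** *There is a constant $d_0>0$ such that the following hold for every $(\alpha,\eta,\delta)$-spreading interleaver and every $0<D\le d_0n$.*

*(a) For every received word, a codeword output by $\mathcal A_D$ is an ML codeword.*

*(b) If $\gamma$ is $D$-typical, then $\hat x$ has at most $h_J$ errors after step 2, and $\mathcal A_D$ outputs a codeword.*

*Proof.* Choose $d_0$ so that $D\le d_0n$ implies
$$KD\le\delta n\qquad\text{and}\qquad\eta\lambda_0\ge4Q\ln(n/D).$$
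This is possible because $\lambda_0=c(n/(KD))^\alpha$. The $h_j$ then decrease with $j$, and the $\lambda_j$ increase.

(a) Let $(x,w)$ be a nonzero codeword with $\|w\|<2D$, and put $h=\|x\|$. By (2), $h\le\delta n$. Applying (3) to the support of $x$ gives $h\le2D(h/n)^\alpha$, and hence
$$h\le n(2D/n)^{1/(1-\alpha)}\le h_J.$$
If step 4 is passed, every ML codeword has $\|w-w'\|<2D$. By linearity of the code it has $\|x-x'\|\le h_J$, so step 5 examines it.

(b) The optimum in step 1 has nonpositive cost. By (5) and (2) it has $\|x\|<D$, so rounding produces at most $2D\le h_0$ ones.

Suppose the support $U$ of the current $\hat x$ has at most $h_j$ elements. Compare an optimum $(x,w)$ of $\mathrm{RALP}(\hat x,\lambda_j)$ with the origin. Using (3) and then (6),
$$\begin{aligned}0&\ge\gamma\cdot w+\lambda_j\big(\|x\|-2x(U)\big)\\&\ge\gamma\cdot w+\eta\lambda_j\|x\|-c\|w\|\\&\ge\tfrac12\eta\lambda_j\|x\|-4D .\end{aligned}$$
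The number of ones after rounding is therefore at most
$$2\|x\|\le\frac{16D}{\eta\lambda_j}\le KD\,(h_j/n)^\alpha=h_{j+1}.$$

By induction, the zero word is a candidate in step 3. Hence $\gamma\cdot w'\le0$, and $\|w'\|<D$ by (5). Every point tested in step 4 then has $\|w\|>D$, so it has positive cost. ∎

We now obtain the error bounds. By Theorems 1 and 2, the hypotheses of the next two theorems hold for almost all interleavers when $B<1/9$. They also hold for every spreading interleaver in cases (b) and (c) of Theorem 2.

**Theorem 5.** *Let $0<\beta<\alpha<\frac{q-2}{q+1}$ and $\rho>0$ be fixed. Suppose the interleaver is $(\alpha,\eta,\delta)$-spreading, the code has margin $\rho$, and $n$ is large. Then there is a polynomial-time decoder with the ML certificate property that solves at most $J+2$ linear programs and has*
$$\mathrm{WEP}\le\exp(-n^\beta).$$
*On the BSC it also corrects every pattern of at most $n^\beta$ errors.*

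*Proof.* Choose $\beta'$ with $\beta<\beta'<1-1/b_J$, and run $\mathcal A_D$ with $D=D_0:=n^{\beta'}$. For large $n$,
$$h_J=K^{b_J}n^{1-(1-\beta')b_J}<1 .$$
Each ball then contains a single word. By Theorem 4(b), the transmitted word is returned whenever $\gamma$ is $D_0$-typical. Theorem 3 gives $\mathrm{WEP}\le3e^{-\kappa D_0}\le\exp(-n^\beta)$.

On the BSC with $E$ errors we have $\gamma\cdot w\ge M\|w\|-2ME$. Since $c\le M$,
$$\gamma\text{ is }D\text{-typical whenever }E<D/\max(2,M).\tag{8}$$
For $D=D_0$ and large $n$, this covers all $E\le n^\beta$. ∎

For larger $D$ the ball searches become expensive. However, their cost grows more slowly than the probability of needing them decays.

**Theorem 6.** *Under the hypotheses of Theorem 5, there is a decoder with the ML certificate property that outputs "error" with probability $e^{-\Omega(n)}$ and satisfies*
$$\mathrm{WEP}=(1+o(1))\,\mathrm{WEP}_{\mathrm{ML}}.$$
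*It runs in expected polynomial time, and solves at most $J+2+o(1)$ linear programs on average.*

*Proof.* A ball of radius $h_J$ contains at most $(en/h_J)^{h_J}$ words. Since $b_J>1$, there is a constant $0<d_1\le d_0$ such that
$$h_J\ln(en/h_J)\le\kappa D/4\qquad\text{for all }0<D\le d_1n .$$
Run $\mathcal A_D$ for $D=D_i:=2^iD_0$, $i=0,1,\dots$, as long as $D_i\le d_1n$. Stop at the first codeword, and output "error" if none is found.

By Theorems 3 and 4, stage $i\ge1$ is reached with probability at most $3e^{-\kappa D_i/2}$. It needs at most $J+2$ linear programs and $2e^{\kappa D_i/4}$ encodings. The expected number of these operations after stage 0 is thus at most $3(J+4)\sum_{i\ge1}e^{-\kappa D_i/4}=o(1)$.

The last stage has $D_i>d_1n/2$, so "error" is output with probability at most $3e^{-\kappa d_1n/2}$. Any other output is an ML codeword. Hence
$$\mathrm{WEP}_{\mathrm{ML}}\le\mathrm{WEP}\le\mathrm{WEP}_{\mathrm{ML}}+3e^{-\kappa d_1n/2}.$$
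Some degree is shared by at least $k/Q$ bits, so Proposition 1 below gives $\mathrm{WEP}_{\mathrm{ML}}\ge e^{-o(n)}$. ∎

## IV. Discussion and Numerical Results

We first compare Theorem 5 with the best possible decay. The following bound is a routine consequence of the hypergraph Moore bound, in the spirit of the distance bounds of [14].

**Proposition 1.** *Suppose a constant fraction of the information bits have degree $q'$. Then every interleaver and every decoder have*
$$\mathrm{WEP}\ge\exp\big(-O(n^{1-2/q'}\ln^2n)\big).$$

*Proof.* Divide the positions into $m$ intervals of length at most $\lceil n/m\rceil$. Form a $q'$-partite hypergraph on $N=q'm$ vertices. Each bit $t$ of degree $q'$ gives a hyperedge, whose vertex in part $j$ is the interval containing the $j$th element of $X_t$.

By [15, Theorem 1.2], there is a constant $C$ with the following property. Every $q'$-uniform hypergraph with $N$ vertices and at least $CN^{q'/2}\ln N$ hyperedges has a nonempty set of $O(\ln N)$ hyperedges covering each vertex an even number of times. The same conclusion is immediate if two hyperedges coincide. The hypothesis holds for $m=\lfloor n^{2/q'}/\ln n\rfloor$ and large $n$.

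Set the corresponding bits to 1. The accumulator is then in state 0 at the end of every interval, and leaves that state in only $O(\ln n)$ intervals. This is a nonzero codeword of weight $d=O(n^{1-2/q'}\ln^2n)$. Even a decoder told the transmitted word up to addition of this codeword errs with probability at least $B^{2d}/4$, by the Bhattacharyya lower bound. ∎

Table I lists the values for regular codes. The condition $B<1/9$ holds on the BSC for $p\le0.003$, and on the AWGN channel for $1/\sigma^2>4\ln3$.

| $q$ | BSC threshold in [7] | BSC level covered here | $\sup\beta$, three programs | $\sup\beta$, Theorem 5 | Upper limit on $\beta$, any decoder |
|---|---|---|---|---|---|
| 3 | none | $3\cdot10^{-3}$ | 1/5 | 1/4 | 1/3 |
| 4 | $2\cdot10^{-5}$ | $3\cdot10^{-3}$ | 2/7 | 2/5 | 1/2 |
| 6 | $1.6\cdot10^{-6}$ | $3\cdot10^{-3}$ | 4/11 | 4/7 | 2/3 |
| 8 | $2.7\cdot10^{-7}$ | $3\cdot10^{-3}$ | 2/5 | 2/3 | 3/4 |

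*Table I. Noise levels and exponents. Three programs correspond to $J=1$, which is possible for $\beta<(q-2)/(2q-1)$.*

The bound of [7] for irregular codes is governed by the largest degree. Here the exponent depends only on the smallest degree, and the condition $B<1/9$ depends on neither.

A gap remains between $(q-2)/(q+1)$ and $(q-2)/q$ for decoders with polynomial worst-case running time. For $q\equiv2\pmod3$, it cannot be closed by improving the exponent in Theorem 1.

**Proposition 2.** *Let the code be regular of degree $q=3a-1$, where $a\ge2$ is an integer. Fix $\alpha>\frac{q-2}{q+1}=1-\frac1a$ and $\eta,\delta\in(0,1)$. For large $n$, no interleaver is $(\alpha,\eta,\delta)$-spreading.*

*Proof.* Fix an integer $h\ge3$ with $2\eta h\ge2a+1$. Take the hypergraph of the last proof, with $m=\Theta(n^{1/a})$ chosen so that $h\binom qam^a<k$. Repeatedly delete all bits through any set of $a$ vertices that lies in fewer than $h$ remaining bits. Each such set acts at most once, so some bits survive. Any set of at most $a$ vertices of a surviving bit then lies in at least $h$ surviving bits.

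We build $x$ by giving weights to bits, and $w$ by adding weighted Hamiltonian segments between positions in the same interval. Choose distinct surviving bits $U=\{t_1,\dots,t_h\}$ such that $t_i$ and $t_{i+1}$ agree in parts $1,\dots,a$ for odd $i$, and in parts $a+1,\dots,2a$ for even $i$. Give each weight 1. Join each of these pairs of agreeing positions by a segment of weight 1.

The last $a-1$ vertices of each $t_i$ remain unjoined, as do $a$ further vertices of each of $t_1$ and $t_h$. Regard these as $h$ sets of size $a-1$ and $2a$ singletons. For each such set $F$, belonging to $t_i$, spread one more unit of weight evenly over the surviving bits other than $t_i$ that contain $F$. At the vertices of $F$, join each of these bits to $t_i$ with its own weight. Any other vertex that they cover is covered by at least $h-1\ge2$ of them. Join those cyclically, with half their weight.

The segments ending at position $i$ now have total weight $x_{t(i)}$, so (1) holds. Moreover,
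$$x(U)\ge h,\qquad\|x\|=2h+2a,\qquad\|w\|=O(n^{1-1/a}).$$
As (3) is homogeneous, it would give $2\eta h\le2a+o(1)$. This contradicts the choice of $h$. ∎

On a sufficiently quiet BSC, the outcome "error" can be removed from Theorem 6 by the device of [10]. Use the decoder designed for $p=0.003$. Removing errors preserves typicality, so its bounds hold for all smaller $p$. By (8), its last stage succeeds unless there are at least $\varepsilon n$ errors, where $\varepsilon>0$ does not depend on $p$. This has probability at most $2^np^{\varepsilon n}\le4^{-n}$ for small $p$, and in that case we can afford to search all codewords. Thus almost all interleavers admit exact ML decoding in expected polynomial time for $p\le p_0(q,Q)$.

The error bound of Theorem 5 also extends to every MBIOS channel with $B<1/9$. Flipping each output with a small probability $\varepsilon$ makes the LLRs bounded and raises $B$ by at most $2\sqrt\varepsilon$. The certificate then refers to the degraded channel.

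Two limitations should be noted. Our bounds concern the decoders of Section III, not a single run of the RALP decoder. Also, their certificate presupposes a spreading interleaver, and we do not know how to verify that property efficiently.

## V. Summary

For RA codes with bounded degrees, all at least 3, and under the stated channel conditions, a fractional RALP optimum lies close to the transmitted word with overwhelming probability. For almost all interleavers, a constant number of feedback rounds turns this into word error probability at most $\exp(-n^\beta)$, for any $\beta<(q-2)/(q+1)$. A rarely needed local search then gives asymptotically the ML error probability in expected polynomial time.

## Appendix: Proof of Theorem 1

We first bound how often the positions of a few bits fall close together. Let $t_1,\dots,t_s$ be distinct bits. Partition the positions into intervals, called *blocks*, of at most $\ell\le n$ positions each. For a block $I$ that meets $X_{t_1}\cup\dots\cup X_{t_s}$, let $d_I$ be the size of the intersection, and let $j_I$ be the least $j$ with $X_{t_j}\cap I\ne\emptyset$. Sums over $I$ range over these blocks.

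**Lemma 1.** *For every $\varepsilon>0$ there is $C$ such that almost all interleavers satisfy, for all $\ell$, all partitions and all sequences,*
$$R:=\sum_I(d_I-1)\ln^+\frac n{\ell j_I}\ \le\ (1+\varepsilon)\,s\ln\frac ns+Cs.\tag{9}$$

*Proof.* Each $j$ equals $j_I$ for at most $Q$ blocks, so $R\le Q\ell\sum_j\ln^+(n/(\ell j))\le Qn$. This settles the case $Qs>n/2$. Assume from now on that $Qs\le n/2$.

Round $\ell$ up to a power of two, and sort the bits by label within each index range $[2^i,2^{i+1})$. Each operation changes $R$ by at most $Qs\ln2$. It therefore suffices to treat powers of two and sorted sequences. A sorted sequence is determined by its set of bits and a chain of prefixes of geometrically decreasing size. So there are at most $\binom ks8^s\le(8en/s)^s$ of them.

Fix $\ell$ and a sequence. Draw the positions of $t_1$, then those of $t_2$, and so on, one at a time. For the $v$th position drawn, let $j$ be the least index such that $t_j$ has a previously drawn position within distance $\ell$. Put $Y_v=\ln^+(n/(\ell j))$, or $Y_v=0$ if there is no such $j$. In a block $I$, every position but the first one drawn has $j\le j_I$. Hence $R\le\sum_vY_v$ for all partitions simultaneously.

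Each position is uniform on at least $n/2$ free ones. For $y>0$, at most $2\ell Q\cdot ne^{-y}/\ell$ of these give $Y_v\ge y$. Therefore
$$\Pr(Y_v\ge y\mid\text{past})\le4Qe^{-y}.$$
With $\theta=(1+\varepsilon/2)/(1+\varepsilon)$, it follows that $\mathbb E[e^{\theta Y_v}\mid\text{past}]\le C_1:=1+4Q/(1-\theta)$.

For given $s$ and $\ell$, the probability that some sorted sequence violates (9) is thus at most
$$(8en/s)^s\,C_1^{Qs}\,(s/n)^{(1+\varepsilon/2)s}\,e^{-\theta Cs}\le e^{-s}(s/n)^{\varepsilon/2},$$
provided $C$ is large. The sum over $s$ and the $O(\ln n)$ values of $\ell$ is $o(1)$. ∎

*Proof of Theorem 1.* We obtain one inequality from each block, and add these with weights that depend on the rank of the heaviest bit in the block.

**Constants.** Since $\alpha<\frac{q-2}{q+1}$, we can choose $\alpha'\in(\alpha,1)$, $\varepsilon>0$ and a real number $a$ with
$$\frac{1+\varepsilon}{1-\alpha'}<a<\frac{q+1}3 .$$
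Then $0<a-1<q-2a$. Define $\mu>0$ and $\eta\in(0,1/2)$ by
$$a-1=(1-2\eta)\mu,\qquad q-2a=(1+2\eta)\mu .$$
Assume the interleaver satisfies Lemma 1. If $h<1$, then $U$ is empty and (3) is trivial. For $1\le h\le\delta n$, put
$$H=2h/\eta,\qquad\ell=\lceil(n/H)^{\alpha'}\rceil,\qquad m=n/\ell,\qquad\Lambda=\ln(m/H).$$
As $h/n\to0$, we have $\Lambda\to\infty$ and $1+(\ln\ell)/\Lambda\to1/(1-\alpha')$. So for small enough $\delta$,
$$(1+\varepsilon)\Big(1+\frac{\ln\ell}\Lambda\Big)+\frac C\Lambda\le a,\qquad\frac2{\mu\ell}\le\Big(\frac hn\Big)^\alpha.\tag{10}$$

**Block inequalities.** Fix $(x,w)\in\mathcal P$. Relabel the bits so that $x_1\ge\dots\ge x_k$, and put $x_{k+1}=0$. Some residue class modulo $\ell$ carries at most $\|w\|/\ell$ of the mass of $w$. Cut the positions into blocks after each index in that class.

Let $I=\{u+1,\dots,v\}$ be a block, and let $i\in I$ be a position of bit $j_I$. By (1),
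$$x_{j_I}\le w_{i-1}+w_i\le w_u+w_v+\sum_{i'\in I\setminus\{i\}}x_{t(i')}.$$
Since $w_0=w_n=0$, any weights $\phi_I\in[0,1]$ satisfy
$$\sum_I\phi_I\Big(2x_{j_I}-\sum_{i\in I}x_{t(i)}\Big)\le\frac{2\|w\|}\ell .$$
Let $d_I(s)$ be the number of positions in $I$ belonging to bits $1,\dots,s$, and define
$$G(s)=\sum_{I:\,j_I\le s}\big(2-d_I(s)\big)\phi_I.$$
Summation by parts turns the last inequality into
$$\sum_{s=1}^k(x_s-x_{s+1})\,G(s)\le\frac{2\|w\|}\ell.\tag{11}$$

**The weights.** Let $r=q-a>1$, and set
$$y_j=\min\Big\{1,\frac{\ln^+(m/j)}\Lambda\Big\},\qquad\phi(y)=\frac{ry}{r+1-y},\qquad\phi_I=\phi(y_{j_I}).$$
The sequence $y_j$ is nonincreasing, and equals 1 for $j\le H$. The function $\phi$ is increasing and convex on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. For $0\le y\le z\le1$ it satisfies
$$(r+1-y)\big(\phi(z)+\phi(y)\big)\le(r+1)z+(r-1)y.\tag{12}$$
Indeed, the left side is convex in $z$, and equality holds at $z=y$ and at $z=1$.

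**Lower bounds on $G$.** Fix $s$, and write $y=y_s$ and $d_I=d_I(s)$. Sums now range over blocks with $j_I\le s$. We claim that
$$\sum_I(d_I-1)\,y_{j_I}\le s\,(a-1+y).\tag{13}$$
If $s\ge H$, then $\ln(n/s)\le\ln\ell+\Lambda y$. Dividing (9) by $\Lambda$ and using (10) bounds the left side of (13) by $s\big(a-(1+\varepsilon)(1-y)\big)$, which suffices. If $s<H$, then $\ln(m/j_I)\ge\ln(m/s)\ge\Lambda$. Dividing (9) by $\ln(m/s)$ and using (10) gives $\sum_I(d_I-1)\le as$, which is (13) with $y=1$.

Let $N=\sum_Id_I$, so that $N\ge qs$. The number of blocks in the sum is $N-\sum_I(d_I-1)$, and each has $\phi_I\ge\phi(y)$. Hence
$$G(s)=\sum_I\phi_I-\sum_I(d_I-1)\phi_I\ \ge\ N\phi(y)-\sum_I(d_I-1)\big(\phi_I+\phi(y)\big).$$
Now apply (12), (13) and $\sum_I(d_I-1)\le N$:
$$\begin{aligned}(r+1-y)\,G(s)&\ge ryN-(r+1)s(a-1+y)-(r-1)yN\\&\ge s\big[qy-(r+1)(a-1+y)\big]\\&=-s(a-1)(r+1-y).\end{aligned}$$
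The last step uses $q-r-1=a-1$. Thus
$$G(s)\ge-(a-1)s=-(1-2\eta)\mu s\qquad\text{for all }s.$$
For $s\le H$ all the weights in $G(s)$ equal 1, and (13) gives the stronger bound
$$G(s)=N-2\sum_I(d_I-1)\ge(q-2a)s=(1+2\eta)\mu s .$$

**Conclusion.** The quantity $G(s)/\mu+(1-\eta)s$ is at least $2s$ for $s\le H$, and at least $\eta s>2h$ for $s>H$. In both cases it is at least $2\min(s,|U|)$. Multiply by $x_s-x_{s+1}\ge0$ and sum over $s$. By (11),
$$2x(U)\le2\sum_{t\le|U|}x_t\le(1-\eta)\|x\|+\frac{2\|w\|}{\mu\ell}.$$
The second inequality in (10) now gives (3). ∎
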